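# OPTIMAL PROX-FUNCTIONS FOR VARIATIONAL INEQUALITIES WITH RELATIVELY SMOOTH AND RELATIVELY STRONGLY MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence guarantees for variational inequalities with relatively $L$-smooth and relatively $\mu$-strongly monotone operators depend on $L/\mu$. We ask how small this ratio becomes when the prox-function may be fitted to the operator. For every class defined by an open connected set of Jacobians, the worst-case answer is exactly what one common quadratic prox-function gives. In particular, a strongly monotone operator with arbitrarily small curl may admit no prox-function at all. For strongly convex-concave saddle problems we find the optimal ratio up to an absolute factor, and exactly in the limit of weak coupling. For operators whose curl is small and Lipschitz, we construct a prox-function with a logarithmic loss independent of the dimension. This loss is necessary up to an iterated logarithm.

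**Keywords:** variational inequality · relatively smooth operator · relatively strongly monotone operator · prox-function · saddle problem · Helmholtz decomposition

## 1. INTRODUCTION

Relative smoothness [2, 3] and relative strong monotonicity [3] carry over to variational inequalities the approach to minimization developed in [4, 5]. Under these conditions the extragradient method of [3] converges linearly, as does the adaptive version studied by Ablaev, Stonyakin, Alkousa and Pasechnyuk [1]. In these works the prox-function is either given or read off from the structure of the problem. Here we ask what the best choice of prox-function can achieve. We know of no earlier treatment of this question.

The problem is to find $x_*\in Q$ with $\langle g(x),x_*-x\rangle\le0$ for all $x\in Q$. Throughout, $n\ge2$ and $Q\subset\mathbb R^n$ is closed and convex with nonempty interior. Operators and saddle functions are $C^\infty$ on $\mathbb R^n$. Norms are Euclidean for vectors and spectral for matrices. We write $\operatorname{sym}M$ and $\operatorname{skw}M$ for the symmetric and skew parts of $M$, and $\langle P,H\rangle=\operatorname{tr}PH$ for symmetric matrices.

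A prox-function is any convex differentiable function $d$ on $Q$. Its Bregman divergence is $V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle$. The two assumptions of [1] are that, for all $x,y,z\in Q$,
$$\mu V(y,x)+\mu V(x,y)\le\langle g(y)-g(x),y-x\rangle,\tag{1}$$
$$\langle g(y)-g(z),x-z\rangle\le LV(x,z)+LV(z,y).\tag{2}$$
If its initial smoothness estimate is at most $2L$, the adaptive method reduces $V(x_*,\cdot)$ by the factor $(1+\mu/(2L))^{-k}$ in $k$ iterations [1, Theorem 1].

**Definition 1.** The *optimal condition number* $\kappa(g)$ is the infimum of $L/\mu$ over all $d$ and $L,\mu>0$ satisfying (1) and (2). It equals $\infty$ if there are none.

Replacing $d$ by $\mu d$ reduces to $\mu=1$. A prox-function satisfying (1) and (2) with $\mu=1$ is called *$L$-admissible*.

**Example 1.** *Potential and affine operators.* If $g=\nabla f$ with $f$ convex, then $d=f$ is $1$-admissible, by the identity
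$$V(x,z)+V(z,y)=\langle\nabla d(y)-\nabla d(z),x-z\rangle+V(x,y).\tag{3}$$
If $g(x)=Mx+b$ with $\operatorname{sym}M\succeq I$ and $\|\operatorname{skw}M\|\le\varepsilon$, then $d(x)=\frac12\langle Mx,x\rangle$ gives $\kappa(g)\le1+\varepsilon$. In both cases the Euclidean condition number disappears.

**Example 2.** *Nearly potential operators.* Suppose that for all $x$
$$I\preceq\operatorname{sym}g'(x)\preceq KI,\qquad\|\operatorname{skw}g'(x)\|\le\varepsilon.\tag{4}$$
The Euclidean prox-function gives $\kappa(g)\le K+\varepsilon$, while Example 1 suggests $1+O(\varepsilon)$. We show that the supremum of $\kappa(g)$ over (4) is at least $K$ for every $\varepsilon>0$. If, however, $\operatorname{skw}g'$ is $\Lambda$-Lipschitz and $Q$ lies in a ball of radius $R$, we prove
$$\kappa(g)\le1+C\varepsilon\ln(2+\Lambda R/\varepsilon)$$
with $C$ independent of both $K$ and $n$.

**Example 3.** *Saddle problems.* Let $x=(x_1,x_2)$, $J=\operatorname{diag}(I,-I)$ and $g=J\nabla f$, where
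$$\mu_1I\preceq\nabla^2_{11}f\preceq L_{11}I,\qquad\mu_2I\preceq-\nabla^2_{22}f\preceq L_{22}I,\qquad\|\nabla^2_{12}f\|\le L_{12}.\tag{5}$$
Problems with such blockwise smoothness are the application proposed in the conclusion of [1]. Put $K_i=L_{ii}/\mu_i$ and $\lambda=L_{12}/\sqrt{\mu_1\mu_2}$. A quadratic prox-function gives $\kappa(g)=O(\max\{K_1,K_2\}+\lambda)$ [3, Appendix C]. For a bilinear coupling, $f=f_1(x_1)+\langle x_1,Bx_2\rangle-f_2(x_2)$, the choice $d=f_1+f_2$ gives $1+\lambda$. We prove that the right order for the whole class (5) is $\min\{K_1,K_2\}+\lambda$.

The closest earlier results come from analysis. Ornstein [8] disproved $L^1$ estimates between derivatives of equal order. Kirchheim and Kristensen [11] showed that such estimates hold only for algebraic reasons, and our Theorem 1 is a statement of a similar kind. By McMullen [9], a planar field with bounded curl need not be a gradient plus a Lipschitz field. This alone does not exclude a prox-function, since (1) and (2) allow multiplicative errors. The nested oscillations in Lemma 2 are a form of the lamination technique used, for instance, in [10].

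In a fixed dimension, logarithmic bounds like that of Theorem 3 follow from classical singular integral estimates (compare [12]). To remove the dimension we alternate lower and upper envelopes, as Lasry and Lions [13] did. We also adapt the observation that convex envelopes inherit upper bounds on second differences (see [14]).

There are three main sections, followed by a conclusion. Section 2 treats classes defined by an open set of Jacobians. Section 3 deals with saddle problems. Section 4 contains the construction for nearly potential operators and the corresponding lower bound.

## 2. THE OPTIMAL PROX-FUNCTION FOR OPERATORS WITH JACOBIANS IN AN OPEN SET

For an $n\times n$ matrix $M$, let $\mathcal H_L(M)$ be the set of symmetric $H$ such that
$$0\preceq H\preceq\operatorname{sym}M,\qquad2\langle Ma,b\rangle\le L\langle Ha,a\rangle+L\langle Hb,b\rangle\quad\forall a,b.\tag{6}$$
This set is compact and convex. The pairs $(M,H)$ satisfying (6) form a closed convex cone. Taking $a=b$ gives
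$$L^{-1}\operatorname{sym}M\preceq H\preceq\operatorname{sym}M.\tag{7}$$

**Lemma 1.** *If $d$ is $L$-admissible for $g$, then $\nabla d$ is locally Lipschitz in $\operatorname{int}Q$, and $\nabla^2d(x)\in\mathcal H_L(g'(x))$ almost everywhere there.*

*Proof.* By (1), on each closed ball in $\operatorname{int}Q$,
$$0\le\langle\nabla d(y)-\nabla d(x),y-x\rangle\le\mathrm{const}\cdot\|y-x\|^2.$$
Thus $d$ is convex and locally semiconcave, so $\nabla d$ is locally Lipschitz. Let $z$ be a point where $\nabla d$ is differentiable. Apply (1) to the pair $z,\ z+ta$, and apply (2) with $y=z+ta$, $x=z+tb$. Dividing by $t^2$ and letting $t\to0$ gives (6). ∎

A *chain* is a sequence of matrices $M_0,\dots,M_m$ with $M_j-M_{j-1}=a_j\nu_j^\top$ and $\|\nu_j\|=1$. The vectors $\nu_j$ are its *normals*. Its *track* is the compact set
$$\Sigma=\{M_{j-1}+s\,a_j\nu_j^\top:\ |s|\le1,\ 1\le j\le m\}.$$
The next lemma builds an operator whose Jacobian follows a given chain on smaller and smaller scales. At step $j$, the averaged Hessian of a prox-function can change only in the direction $\nu_j\nu_j^\top$, up to a small error.

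The substitution $g\mapsto rg((\cdot-x_0)/r)$ preserves the set of Jacobians. In all lower bounds we may therefore assume that $Q$ contains the unit ball.

**Lemma 2.** *Consider a chain with $\|M_j\|\le B$ for all $j$. Let $N\ge2m^2$ and $\gamma=CBm^2/N$, where $C$ is a sufficiently large constant depending only on $n$. There is an operator $g$, equal to $M_0x$ outside the unit ball, with the following properties.*

*(a) Every $g'(x)$ lies within $\gamma$ of $\Sigma$, and $g'$ is $CBN^m$-Lipschitz.*

*(b) If $g$ has an $L$-admissible prox-function, there are matrices $G_j$ and $H_j\in\mathcal H_L(G_j)$, $0\le j\le m$, with*
$$\|G_j-M_j\|\le\gamma,\qquad\operatorname{dist}(H_j-H_{j-1},\ \mathbb R\,\nu_j\nu_j^\top)\le\gamma\quad(j\ge1\text{ in the second bound}).$$

*(c) If all $JM_j$ are symmetric, $g$ can be chosen of the form $J\nabla f$.*

*Proof.* In this proof constants depend only on $n$. Fix the following smooth functions:

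- a $1$-periodic $\Phi$ with $|\Phi''|\le1$ and $\Phi''=1$ near $0$;
- a $1$-periodic $\psi$ with values in $[0,1]$, equal to $1$ near $0$ and supported in $\{\Phi''=1\}$;
- a $1$-periodic $w\ge0$ with mean $1$, supported in $\{\psi=1\}$;
- $\theta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
- $b_0:\mathbb R^n\to[0,1]$, compactly supported in the open unit ball and equal to $1$ for $\|x\|\le1/2$;
- a probability density $\rho_0$ supported in $\{\|x\|\le1/2\}$.

For $1\le j\le m$ put
$$t_j=N^j\langle\nu_j,x\rangle,\quad b_j=b_{j-1}\psi(t_j),\quad\rho_j=\rho_{j-1}w(t_j),\quad\chi_j=\theta(mb_{j-1}-j+1),$$
and define
$$g(x)=M_0x+\sum_{j=1}^mN^{-j}\chi_j(x)\Phi'(t_j)\,a_j.\tag{8}$$
In case (c) we have $Ja_j=\alpha_j\nu_j$ for scalars $\alpha_j$. We then replace the $j$-th summand by $J\nabla\big(\alpha_jN^{-2j}\chi_j\Phi(t_j)\big)$. The argument below covers both versions.

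*Proof of (a).* Derivatives of $\chi_j$ of order $k\le3$ are bounded by $C(mN^{j-1})^k$. This gives the Lipschitz bound. It also shows that $g'$ differs by at most $CBm^2/N$ from
$$M_0+\sum_j\chi_j\Phi''(t_j)\,a_j\nu_j^\top.$$
If $\chi_j(x)\ne0$, then $mb_{j-1}(x)>j-1$. Since $b_i$ does not increase with $i$, this forces $\chi_i(x)=1$ and $\Phi''(t_i)=1$ for all $i<j$. Taking the largest such $j$ shows that the displayed matrix lies in $\Sigma$. If there is no such $j$, it equals $M_0\in\Sigma$. In particular $\|g'\|\le CB$.

*Estimates for the weights.* Let $\phi_j(x)=N^{-j}\int_0^{t_j}(w(s)-1)\,ds$. Then $|\phi_j|\le N^{-j}$ and $\nabla\phi_j=(w(t_j)-1)\nu_j$. Integration by parts gives
$$\Big|\int\rho\,(w(t_j)-1)\Big|\le N^{-j}\|\nabla\rho\|_{L^1}\qquad\text{for }\rho\in W^{1,1}(\mathbb R^n).\tag{9}$$
Put $\bar\rho_j=e^{-\|x\|}\prod_{i\le j}(w(t_i)+1/m)$. Since $|w'|\le Cm(w+1/m)$, we have the pointwise bound
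$$\|\nabla\rho_j\|+\|\nabla\bar\rho_j\|\le CmN^j\bar\rho_j.$$
By (9), $\int\bar\rho_j\le(1+1/m+Cm/N)\int\bar\rho_{j-1}$, so $\int\bar\rho_j\le C$ for all $j\le m$. Using (9) once more, we obtain
$$\|\nabla\rho_j\|_{L^1}\le CmN^j,\qquad\Big|\int\rho_j-1\Big|\le Cm^2/N.\tag{10}$$

*Proof of (b).* Set $G_j=\int\rho_j\,g'$ and $H_j=\int\rho_j\nabla^2d$. Lemma 1 and the convexity of the cone (6) give $H_j\in\mathcal H_L(G_j)$. Lemma 1 also gives $\|\nabla^2d\|\le CB$.

On the support of $\rho_j$ and for $i\le j$, we have $\chi_i=1$, all derivatives of $\chi_i$ vanish, and $\Phi''(t_i)=1$. So there $M_0x$ and the first $j$ summands of (8) together have Jacobian $M_j$. The sum of the remaining terms is uniformly at most $CBN^{-j-1}$. Integrating its Jacobian by parts against $\rho_j$ and applying (10), we get $\|G_j-M_j\|\le\gamma$.

Finally, let $\nu=\nu_j$ and $\rho=\rho_{j-1}$. Take unit vectors $\tau\perp\nu$ and $v$, and put $q=\partial_vd$. Integration by parts shows that
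$$\int\big[\partial_\nu(\rho\phi_j)\,\partial_\tau q-\partial_\tau(\rho\phi_j)\,\partial_\nu q\big]=0.$$
Since $\partial_\tau\phi_j=0$, this reads
$$\langle(H_j-H_{j-1})\tau,v\rangle=\int\phi_j\,(\partial_\tau\rho\,\partial_\nu q-\partial_\nu\rho\,\partial_\tau q).$$
By (10), the right side is at most $CBm/N$ in absolute value. In an orthonormal basis containing $\nu$, this bounds every entry of $H_j-H_{j-1}$ except the $(\nu,\nu)$ entry. ∎

Suppose that for a fixed chain the operators of Lemma 2 have $L$-admissible prox-functions for all large $N$. The matrices $H_j$ stay bounded by (7). Passing to a subsequence as $N\to\infty$, we obtain a *lift* of the chain, that is, matrices
$$H_j\in\mathcal H_L(M_j),\qquad H_j-H_{j-1}\in\mathbb R\,\nu_j\nu_j^\top.\tag{11}$$
Call $\nu$ *null* for a symmetric matrix $E$ if $\langle E\nu,\nu\rangle=0$. By (11), a step whose normal is null for $E$ leaves $\langle E,H_j\rangle$ unchanged.

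**Theorem 1.** *Let $\mathcal M$ be a nonempty open connected set of $n\times n$ matrices. Then*
$$\sup\{\kappa(g):\ g'(x)\in\mathcal M\ \ \forall x\}=\inf\Big\{L:\ \bigcap_{M\in\mathcal M}\mathcal H_L(M)\ne\varnothing\Big\}.$$
*More precisely, if each operator of this class has its own $L$-admissible prox-function, then one quadratic function is $L$-admissible for all of them.*

*Proof.* Let $H$ lie in the intersection. Integrating (6) along segments shows that $\frac12\langle Hx,x\rangle$ is $L$-admissible for the whole class.

Conversely, fix $F_1\in\mathcal M$. Assume only that every operator of the class equal to $F_1x$ outside the unit ball has an $L$-admissible prox-function. Since $\mathcal M$ is open, every chain that starts at $F_1$ and has its track in $\mathcal M$ has a lift.

Let $E$ be symmetric and indefinite. We claim that any two points of $\mathcal M$ are joined by a chain with track in $\mathcal M$ whose normals are all null for $E$. Indeed, the null vectors of $E$ span $\mathbb R^n$, so we may choose a basis $\nu^1,\dots,\nu^n$ of unit null vectors. Every matrix equals $\sum_ka^k(\nu^k)^\top$, with $a^k$ depending linearly on the matrix. Now subdivide a path in $\mathcal M$ finely, and replace each increment by these $n$ steps. In particular, every $\mathcal H_L(M)$ with $M\in\mathcal M$ is nonempty.

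Suppose that the intersection of these sets is empty. By compactness it is already empty for finitely many matrices $F_1,\dots,F_r\in\mathcal M$. Separate the compact convex set $\prod_i\mathcal H_L(F_i)$ from the diagonal subspace. This gives symmetric $P_1,\dots,P_r$ such that
$$\sum_iP_i=0,\qquad\sum_i\langle P_i,X_i\rangle\ge1\quad\text{whenever }X_i\in\mathcal H_L(F_i)\text{ for all }i.$$
Put $E_0=T\operatorname{diag}(1,-1,0,\dots,0)$ and $E_i=E_{i-1}+P_i$. Then $E_r=E_0$, and all $E_i$ are indefinite when $T$ is large.

With $F_{r+1}=F_1$, join $F_i$ to $F_{i+1}$ using normals null for $E_i$. Repeat the resulting loop $k$ times and lift the whole chain. Let $X_1,\dots,X_{r+1}$ be the lifted matrices over $F_1,\dots,F_{r+1}$ during one loop. Then
$$\langle E_i,X_{i+1}\rangle=\langle E_i,X_i\rangle=\langle E_{i-1},X_i\rangle+\langle P_i,X_i\rangle.$$
Summing over $i$ gives $\langle E_0,X_{r+1}\rangle\ge\langle E_0,X_1\rangle+1$. Hence $\langle E_0,\cdot\rangle$ varies by at least $k$ on the compact set $\mathcal H_L(F_1)$. For large $k$ this is impossible. ∎

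**Remark 1.** Let $K>1$ and $\varepsilon>0$, and define $\mathcal M$ by the strict form of (4). By (7), a common $H$ must satisfy $(K/L)I\preceq H\preceq I$. So the supremum of $\kappa(g)$ over (4) lies in $[K,K+\varepsilon]$. At $\varepsilon=0$ it equals $1$.

**Remark 2.** For every $\varepsilon>0$ there is an operator on $Q=\mathbb R^n$ with $\operatorname{sym}g'\succeq I$, $\|\operatorname{skw}g'\|\le\varepsilon$ and $\kappa(g)=\infty$. To see this, apply the proof of Theorem 1 on the unit ball, with $F_1=2I$ and $K=k+2$. It gives an operator $2x+r_k(x)$ satisfying (4), with $r_k$ supported in the ball, that has no $k$-admissible prox-function there. Then take
$$g(x)=2x+\sum_{k\ge1}r_k(x-3ke_1).$$

**Remark 3.** Theorem 1 is consistent with the gain from a nonquadratic prox-function under statistical similarity [1, Example 3]. That assumption ties $g'(x)$ to the Hessian of a known function at the same point $x$, so it is not of the form $g'(x)\in\mathcal M$.

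## 3. THE OPTIMAL CONDITION NUMBER FOR STRONGLY CONVEX-CONCAVE SADDLE PROBLEMS

The Jacobians of saddle operators lie in a proper subspace, so Theorem 1 does not apply to them. Here a nonquadratic prox-function does help. We use the following sufficient condition both in this section and in the next.

**Lemma 3.** *Let $\operatorname{sym}g'\succeq I$ and $\|\operatorname{skw}g'\|\le\lambda$ on $Q$. Suppose that $\nabla d$ is locally Lipschitz and that, almost everywhere on $Q$,*
$$\lambda I\preceq\nabla^2d-\operatorname{sym}g'\preceq(\lambda+\tau)I,\qquad\nabla^2d\succeq(\lambda+\tau/2)I.$$
*Then (1) and (2) hold with $L=1$ and $\mu=(1+\lambda+\tau)^{-1}$.*

*Proof.* Inequality (1) follows from $\nabla^2d\preceq(1+\lambda+\tau)\operatorname{sym}g'$.

Put $p=\nabla d-g$, $a=y-z$ and $b=x-y$. By (3), inequality (2) with $L=1$ is equivalent to
$$-\langle p(y)-p(z),a+b\rangle\le V(x,y).$$
For almost every pair $y,z$, averaging $p'$ over the segment between them gives
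$$p(y)-p(z)=(S+\lambda I-A)a,$$
where $0\preceq S\preceq\tau I$ and $A$ is skew with $\|A\|\le\lambda$. We have
$$-\langle Sa,a+b\rangle\le\tfrac14\langle Sb,b\rangle\le\tfrac\tau4\|b\|^2,$$
$$-\langle(\lambda I-A)a,a+b\rangle\le-\lambda\|a\|^2+\sqrt2\,\lambda\|a\|\|b\|\le\tfrac\lambda2\|b\|^2.$$
The sum is at most $\frac12(\lambda+\tau/2)\|b\|^2\le V(x,y)$. The remaining pairs $y,z$ follow by continuity. ∎

**Theorem 2.** *Let $K_1,K_2>1$ and $\lambda>0$, and put*
$$\kappa_0=1+\frac{2(K_1-1)(K_2-1)}{K_1+K_2-2},\qquad c=\frac{K_1-K_2}{K_1+K_2-2}.$$
*For any dimensions of the two blocks, the supremum over the class (5) satisfies*
$$\max\big\{\kappa_0,\sqrt{1+\lambda^2}\big\}\le\sup_f\kappa(J\nabla f)\le\kappa_0+5\lambda.$$
*The upper bound is given by the prox-function*
$$d(x)=cf(x)+\frac{\mu_1}2\big((1-c)K_1+4\lambda\big)\|x_1\|^2+\frac{\mu_2}2\big((1+c)K_2+4\lambda\big)\|x_2\|^2.\tag{12}$$

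*Proof.* Conditions (1) and (2) are invariant under the linear changes of variables $g\mapsto T^\top g(T\cdot)$, $d\mapsto d(T\cdot)$. Rescaling the blocks, we may assume $\mu_1=\mu_2=1$.

*Upper bound.* Write $S_1=\nabla^2_{11}f$ and $S_2=-\nabla^2_{22}f$. Then $\operatorname{sym}g'=\operatorname{diag}(S_1,S_2)$ and $\|\operatorname{skw}g'\|\le\lambda$. Since $|c|<1$, we have $\nabla^2d=D+Z$, where $3\lambda I\preceq Z\preceq5\lambda I$ and
$$D=\operatorname{diag}\big(S_1+(1-c)(K_1I-S_1),\ S_2+(1+c)(K_2I-S_2)\big).$$
Observe that $(1-c)(K_1-1)=(1+c)(K_2-1)=\kappa_0-1$. Therefore
$$0\preceq D-\operatorname{sym}g'\preceq(\kappa_0-1)I.$$
The eigenvalues of the $i$-th block of $D$ lie between $\kappa_0$ and $K_i$, and both numbers exceed $(\kappa_0-1)/2$. So Lemma 3 applies with $\tau=\kappa_0-1+4\lambda$.

*Lower bound.* Suppose that every operator of the class has an $L$-admissible prox-function. First take a quadratic $f$ with $\operatorname{sym}g'=I$ and $\|\operatorname{skw}g'\|=\lambda$. By Lemma 1 and (6), $L\ge\|g'\|=\sqrt{1+\lambda^2}$.

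Let $\mathcal U$ be the open convex set of symmetric matrices that satisfy (5) strictly. Let $e$ and $e'$ be coordinate vectors from the first and second block. Choose $1<\alpha_i<\alpha_i'<K_i$ and put $p_i=\alpha_i'-\alpha_i$. Take a diagonal $F\in\mathcal U$ whose entries at $e,e'$ are $\alpha_1,-\alpha_2$, and define
$$F'=F+p_1ee^\top-p_2e'e'^\top,\qquad P=p_2ee^\top+p_1e'e'^\top,\qquad E=T(ee'^\top+e'e^\top),$$
where $T>\sqrt{p_1p_2}$. Then $F'\in\mathcal U$. Both $E$ and $E+P$ are orthogonal to $F'-F$, and both are indefinite on the plane spanned by $e,e'$.

An indefinite form on a plane has two independent unit null vectors $\nu,\nu'$. The matrices $\nu\nu^\top$ and $\nu'\nu'^\top$ span its orthogonal complement among symmetric forms on that plane. Hence, for either of our two forms, $F'-F=s\nu\nu^\top+s'\nu'\nu'^\top$ with suitable scalars $s,s'$. Alternating small multiples of these two terms gives a chain between $F$ and $F'$ with track in $\mathcal U$.

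Go from $F$ to $F'$ with normals null for $E+P$, and return with normals null for $E$. Repeat this loop any number of times and multiply all matrices by $J$. By Lemma 2(c), the resulting chain has a lift.

Let $X,X',X''$ be the lifted matrices over $JF,JF',JF$ in one loop. Since $P\succeq0$, (7) gives
$$\langle E,X-X''\rangle=\langle E,X-X'\rangle=\langle P,X'-X\rangle\ge L^{-1}\langle P,JF'\rangle-\langle P,JF\rangle.$$
The set $\mathcal H_L(JF)$ is bounded and the number of loops is arbitrary, so the right side cannot be positive. Thus
$$L\ge\frac{p_2\alpha_1'+p_1\alpha_2'}{p_2\alpha_1+p_1\alpha_2}.$$
Letting $\alpha_i\to1$ and $\alpha_i'\to K_i$ gives $L\ge\kappa_0$. ∎

**Remark 4.** We have $\min K_i\le\kappa_0\le2\min K_i-1$. So (12) replaces $\max K_i$ by $\min K_i$ in the bound of [3], and no prox-function improves this order on the class (5). As $\lambda\downarrow0$ the worst-case value tends to $\kappa_0$, although it equals $1$ at $\lambda=0$. A step with (12) requires a convex minimization involving $f$, so the improvement concerns the number of iterations.

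## 4. A PROX-FUNCTION FOR NEARLY POTENTIAL OPERATORS WITH LIPSCHITZ CURL

The operators of Section 2 oscillate on many scales. We now show that each scale costs at most $O(\varepsilon)$, in every dimension.

First consider a smooth compactly supported field $h$ on $\mathbb R^n$. Put $A=\operatorname{skw}h'$ and assume that, for all $x,y$,
$$\|h(x)\|\le\bar\varepsilon R,\qquad\|A(x)\|\le\bar\varepsilon,\qquad\|A(x)-A(y)\|\le\bar\Lambda\|x-y\|,\qquad\bar\Lambda R\ge\bar\varepsilon>0.\tag{13}$$
Let $\ell(x,y)=\int_0^1\langle h(x+t(y-x)),y-x\rangle\,dt$. Differentiating, and using $h(y)=\int_0^1\frac{d}{dt}\big[t\,h(x+t(y-x))\big]dt$, we get
$$h(y)-\nabla_y\ell(x,y)=\int_0^12t\,A(x+t(y-x))(y-x)\,dt.\tag{14}$$
Denote by $\Xi$ the set of mean-zero random vectors in $\mathbb R^n$ that take finitely many values.

---

**Algorithm 1.** Construction of an approximate potential.

**Input:** $h,\bar\varepsilon,\bar\Lambda,R$.

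1. Set $u_0=0$ and $\eta_0=\bar\varepsilon$.
2. For $k\ge0$, set $\sigma_k=2^{-k}R$, $\ \omega_k=\min\{\bar\varepsilon,\bar\Lambda\sigma_k\}$, $\ \eta_{k+1}=\eta_k+20\omega_k$, and
$$v_k(x)=\inf_{\zeta\in\Xi}\mathbb E\big[u_k(x+\zeta)-\ell(x,x+\zeta)+(\eta_k+5\omega_k)\|\zeta\|^2\big],$$
$$u_{k+1}(x)=\sup_{\zeta\in\Xi}\mathbb E\big[v_k(x+\zeta)-\ell(x,x+\zeta)-(\eta_k+15\omega_k)\|\zeta\|^2\big].$$

**Output:** $u=\lim u_k$.

---

**Theorem 3.** *Under (13), the functions $u_k$ converge uniformly. The limit $u$ has a Lipschitz gradient, and almost everywhere*
$$\|\nabla^2u-\operatorname{sym}h'\|\le\bar\varepsilon\big(122+40\log_2(\bar\Lambda R/\bar\varepsilon)\big).$$

*Proof.* *Two circulation estimates.* The circulations of $h$ around a triangle and a parallelogram are
$$\Theta=\ell(x,x+\xi)+\ell(x+\xi,x+\xi+\zeta)-\ell(x,x+\xi+\zeta),$$
$$\Pi=\ell(x,x+\xi)+\ell(x+\xi,x+\xi+\zeta)-\ell(x,x+\zeta)-\ell(x+\zeta,x+\xi+\zeta).$$
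By (14) and by direct differentiation, respectively,
$$\Theta=\int_0^1\!\!\int_0^12t\langle A(x+t\xi+ts\zeta)\xi,\zeta\rangle\,ds\,dt,\qquad\Pi=\int_0^1\!\!\int_0^12\langle A(x+t\xi+s\zeta)\xi,\zeta\rangle\,ds\,dt.$$
Both are at most $2\bar\varepsilon\|\xi\|\|\zeta\|$ in absolute value. Setting $s=0$ in the argument of $A$ changes each by at most $2\bar\Lambda\|\xi\|\|\zeta\|^2$ and leaves a linear function of $\zeta$, which has mean zero.

Put $s_k=\omega_k\sigma_k^2$. For a fixed vector $\xi$ and any $\zeta\in\Xi$ with $\mathbb E\|\zeta\|^2\le\sigma_k^2$, it follows that
$$|\mathbb E\Theta|,\ |\mathbb E\Pi|\le2\omega_k\sigma_k\|\xi\|\le5\omega_k\|\xi\|^2+s_k/5.\tag{15}$$

*One envelope.* For a function $u$, write
$$\Delta u(x,\xi)=\mathbb E[u(x+\xi)-u(x)-\ell(x,x+\xi)].$$
Say that $u$ has *type* $(\eta;\delta_-,\delta_+)$ if, for all $x$ and all $\xi\in\Xi$,
$$-\eta\,\mathbb E\|\xi\|^2-\delta_-\le\Delta u(x,\xi)\le\eta\,\mathbb E\|\xi\|^2+\delta_+.$$
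Let $u$ have this type with $\delta_-\le5s_k$, and define
$$v(x)=u(x)+\inf_{\zeta\in\Xi}\big\{\Delta u(x,\zeta)+(\eta+5\omega_k)\mathbb E\|\zeta\|^2\big\}.$$
We claim that $|v-u|\le5s_k$ and that
$$v\text{ has type }(\eta+10\omega_k;\ s_k/5,\ \delta_++s_k/5).\tag{16}$$

The expression in braces vanishes at $\zeta=0$ and is at least $5\omega_k\mathbb E\|\zeta\|^2-5s_k$. This proves $|v-u|\le5s_k$. It also shows that the infimum is approached by vectors with $\mathbb E\|\zeta\|^2\le\sigma_k^2$. Below we use such almost minimizers and let their error tend to zero.

For the lower bound in (16), choose for each value of $\xi$ an almost minimizer $\zeta$ at the point $x+\xi$. Then $\xi+\zeta\in\Xi$ and $\mathbb E\|\xi+\zeta\|^2=\mathbb E\|\xi\|^2+\mathbb E\|\zeta\|^2$. Use $\xi+\zeta$ as a competitor at $x$. Substitute
$$\ell(x,x+\xi+\zeta)=\ell(x,x+\xi)+\ell(x+\xi,x+\xi+\zeta)-\Theta$$
and apply (15) conditionally on $\xi$. This yields
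$$v(x)\le\mathbb E[v(x+\xi)-\ell(x,x+\xi)]+(\eta+10\omega_k)\mathbb E\|\xi\|^2+s_k/5.$$

For the upper bound, take an almost minimizer $\zeta$ at $x$, independent of $\xi$. Use it as a competitor at every point $x+\xi$. By the definition of $\Pi$,
$$\begin{aligned}\mathbb E[v(x+\xi)-\ell(x,x+\xi)]\le{}&\mathbb E\big[u(x+\zeta+\xi)-\ell(x+\zeta,x+\zeta+\xi)\big]\\&+\mathbb E\big[-\ell(x,x+\zeta)+(\eta+5\omega_k)\|\zeta\|^2-\Pi\big].\end{aligned}$$
Apply the type inequality for $u$ at the points $x+\zeta$, and then (15). We obtain the bound
$$v(x)+(\eta+5\omega_k)\mathbb E\|\xi\|^2+\delta_++s_k/5,$$
which proves (16). Replacing $(u,h)$ by $(-u,-h)$ gives the corresponding statement for the supremum, with the roles of $\delta_-$ and $\delta_+$ exchanged.

*Iteration.* We show by induction that $u_k$ has type $(\eta_k;4s_k,4s_k)$. For $k=0$,
$$|\Delta u_0(x,\xi)|\le\bar\varepsilon R\,\mathbb E\|\xi\|\le\bar\varepsilon\,\mathbb E\|\xi\|^2+s_0/4.$$
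If the statement holds for $k$, then $v_k$ has type $(\eta_k+10\omega_k;\ s_k/5,\ 21s_k/5)$. Since $21/5<5$, the function $u_{k+1}$ has type $(\eta_{k+1};\ 2s_k/5,\ s_k/5)$. As $s_{k+1}\ge s_k/8$, the induction is complete.

We have $|u_{k+1}-u_k|\le10s_k$, so the $u_k$ converge uniformly to a bounded function $u$. It has type $(\eta;0,0)$ with
$$\eta=\bar\varepsilon+20\sum_k\omega_k\le\bar\varepsilon\big(61+20\log_2(\bar\Lambda R/\bar\varepsilon)\big).$$
Taking $\xi=\pm a$ with equal probabilities gives
$$\Big|u(x+a)+u(x-a)-2u(x)-\int_0^1\langle h(x+ta)-h(x-ta),a\rangle\,dt\Big|\le2\eta\|a\|^2.$$
Since $h$ is Lipschitz, the functions $T\|x\|^2\pm u$ are midpoint convex for large $T$. They are locally bounded, hence convex. Therefore $\nabla u$ is Lipschitz. Letting $a\to0$ in the last display gives $\|\nabla^2u-\operatorname{sym}h'\|\le2\eta$ almost everywhere. ∎

We now apply this to operators satisfying, for all $x,y$,
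$$\operatorname{sym}g'(x)\succeq I,\qquad\|\operatorname{skw}g'(x)\|\le\varepsilon,\qquad\|\operatorname{skw}g'(x)-\operatorname{skw}g'(y)\|\le\Lambda\|x-y\|.\tag{17}$$

**Theorem 4.** *If $Q$ lies in a ball of radius $R$ and $g$ satisfies (17), then*
$$\kappa(g)\le1+C\varepsilon\ln(2+\Lambda R/\varepsilon)$$
*with an absolute constant $C$. Conversely, let $0<\varepsilon\le1$ and let $Q$ be a ball of radius $R$. If $\Lambda R$ is sufficiently large in terms of $\varepsilon$ and $n$, then some $g$ satisfying (17) has*
$$\kappa(g)\ge\frac{\varepsilon\ln(\Lambda R)}{60\ln\ln(\Lambda R)}.$$

*Proof.* *Upper bound.* Center the ball at the origin. Put $U(x)=\int_0^1\langle g(tx),x\rangle\,dt$ and $h_0=g-\nabla U$. Formula (14), applied to $g$, gives
$$h_0(x)=\int_0^12t\operatorname{skw}g'(tx)\,x\,dt.$$
Hence $\|h_0(x)\|\le\varepsilon\|x\|$ and $\|h_0'(x)\|\le\varepsilon+\Lambda\|x\|$. Also $\operatorname{skw}h_0'=\operatorname{skw}g'$.

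Take a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $\|x\|\le R$ and to $0$ for $\|x\|\ge2R$. It can be chosen with $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$, where $C$ is absolute. For $h=\chi h_0$ we have
$$\operatorname{skw}h'=\chi\operatorname{skw}g'+\operatorname{skw}(h_0\nabla\chi^\top).$$
So (13) holds with $\bar\varepsilon=C\varepsilon$ and $\bar\Lambda=C(\Lambda+\varepsilon/R)$, after enlarging $C$.

Let $u$ be the output of Algorithm 1. Since $g=\nabla U+h$ on $Q$, Theorem 3 gives, almost everywhere on $Q$,
$$\|\nabla^2(U+u)-\operatorname{sym}g'\|\le\beta,\qquad\beta=C'\varepsilon\ln(2+\Lambda R/\varepsilon),$$
with $C'$ absolute. The function $d=U+u+\frac12(3\beta+\varepsilon)\|x\|^2$ satisfies the assumptions of Lemma 3 with $\lambda=\varepsilon$ and $\tau=4\beta$. Thus $\kappa(g)\le1+\varepsilon+4\beta$.

*Lower bound.* By dilation we may assume $R=1$. Let $m$ be the largest even integer not exceeding $\ln\Lambda/(6\ln\ln\Lambda)$, so that $m^{6m}\le\Lambda$. Put $D=m\varepsilon/4$ and $\nu_\pm=(e_1\pm e_2)/\sqrt2$. Both vectors $\nu_\pm$ are null for
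$$P=e_1e_1^\top-e_2e_2^\top=\nu_+\nu_-^\top+\nu_-\nu_+^\top.$$
Start from $M_0=2I+De_2e_2^\top$ and add $\frac\varepsilon2\nu_+\nu_-^\top$ and $\frac\varepsilon2\nu_-\nu_+^\top$ alternately. After $m$ steps we reach $M_m=2I+De_1e_1^\top$. On the track of this chain, $\operatorname{sym}M\succeq\frac74I$ and $\|\operatorname{skw}M\|\le\varepsilon/2$.

Apply Lemma 2 with $B=m+3$ and $N=m^5$. Then $m\gamma\to0$ as $m\to\infty$, and $CBN^m\le m^{6m}$ for large $m$. So the resulting operator satisfies (17).

If it has an $L$-admissible prox-function, Lemma 2(b) and (7) give
$$\langle P,H_0\rangle\le2+\gamma-\frac{2+D-\gamma}L,\qquad\langle P,H_m\rangle\ge\frac{2+D-\gamma}L-2-\gamma.$$
All normals are null for $P$, so $|\langle P,H_m-H_0\rangle|\le2m\gamma$. For large $m$ it follows that
$$L\ge\frac{2+D-\gamma}{2+(m+1)\gamma}\ge\frac{m\varepsilon}9\ge\frac{\varepsilon\ln\Lambda}{60\ln\ln\Lambda}.\qquad∎$$

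## 5. CONCLUSION

We have studied how far the choice of prox-function can improve the ratio $L/\mu$ in the guarantees of [1, 3]. If all that is known is that the Jacobian lies in an open connected set, a quadratic prox-function is exactly optimal in the worst case. For the saddle problems (5), the optimal order is $\min\{K_1,K_2\}+\lambda$, and the explicit function (12) attains it. For operators with small Lipschitz curl, the Euclidean condition number can be removed at a logarithmic cost in any dimension.

The quantity $\kappa(g)$ ignores the cost of a proximal step, and our lower bounds are not oracle complexity bounds. They also do not cover reformulations with additional variables [6], or methods that replace $\nabla d$ by a nonpotential operator [7]. Two points remain open: the exact value in Theorem 2 for a fixed $\lambda>0$, and the factor $\ln\ln(\Lambda R)$ between the bounds of Theorem 4.

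## REFERENCES

1. S. S. Ablaev, F. S. Stonyakin, M. S. Alkousa, D. A. Pasechnyuk. Adaptive methods for variational inequalities with relatively smooth and relatively strongly monotone operators (in Russian). arXiv:2308.00468.
2. F. Stonyakin et al. Inexact relative smoothness and strong convexity for optimization and variational inequalities by inexact model. arXiv:2001.09013.
3. M. B. Cohen, A. Sidford, K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. arXiv:2011.06572.
4. H. H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42 (2017), 330–348.
5. H. Lu, R. M. Freund, Yu. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28 (2018), 333–354.
6. Y. Jin, A. Sidford, K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. arXiv:2202.04640.
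7. A. Vyas, B. Bullins. Mirror-free proximal methods. arXiv:2603.20918.
8. D. Ornstein. A non-inequality for differential operators in the $L_1$ norm. *Arch. Ration. Mech. Anal.* 11 (1962), 40–49.
9. C. T. McMullen. Lipschitz maps and nets in Euclidean space. *Geom. Funct. Anal.* 8 (1998), 304–314.
10. S. Conti, D. Faraco, F. Maggi. A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions. *Arch. Ration. Mech. Anal.* 175 (2005), 287–300.
11. B. Kirchheim, J. Kristensen. On rank one convex functions that are homogeneous of degree one. *Arch. Ration. Mech. Anal.* 221 (2016), 527–558.
12. J. T. Beale, T. Kato, A. Majda. Remarks on the breakdown of smooth solutions for the 3-D Euler equations. *Comm. Math. Phys.* 94 (1984), 61–66.
13. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55 (1986), 257–266.
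14. D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274 (2018), 3003–3032.
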